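# Superfast second-order methods without a potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's superfast method minimizes a convex function with Lipschitz third derivative at the rate $O(k^{-4})$, using one Hessian and logarithmically many gradients per iteration. We prove that this result does not need an objective function. For every monotone operator with Lipschitz second derivative, possibly with constraints, the residual can be reduced at the rate $O(k^{-4})$ using only values and Jacobians. Here $k$ counts all oracle calls, apart from an additive double-logarithmic term. This rate is optimal among deterministic methods of any order. If the skew-symmetric part of the Jacobian is constant, as in minimization and in bilinearly coupled saddle-point problems, we obtain the rate $k^{-5}$ up to double-logarithmic factors.

**Keywords:** convex optimization, monotone operators, second-order methods, lower complexity bounds.

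## 1 Introduction

**Motivation.** The main result of [15] is that a second-order method can exploit third-order smoothness of a convex function. Its rate $O(k^{-4})$ was soon raised to $k^{-5}$ up to logarithms [11, 16], and later extended to inexact Hessians [4]. Recently Dorn [9] determined the exact complexity: accuracy $\epsilon$ costs order $\epsilon^{-1/5}$ second-order calls, plus an unavoidable double logarithm of the size of the Hessian. Thus the number of calls for unconstrained minimization cannot be reduced further.

We strengthen the theorem of [15] by weakening its hypothesis. All the results above require the operator to be a gradient. We require only that it be monotone.

For monotone operators, the classical second-order rate is $O(k^{-3/2})$ [14]. Up to logarithms, methods of order $p$ have the rate $k^{-(p+1)/2}$ [2], and the rate $k^{-(3p+1)/4}$ on saddle-point problems [5]. Near-optimal bounds for saddle-point problems are discussed in [13]. As far as we know, the best exponent in that line of work is $(3p-1)/2$. This gives $k^{-5/2}$ for second-order methods and $k^{-4}$ for third-order methods. In these results the order of the oracle equals the order of smoothness. We know of no earlier second-order method with the rate $k^{-4}$ on this class.

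Let the second derivative of the operator be $L$-Lipschitz, let $R$ bound the distance to a solution, and put $Q=LR^3/\epsilon$. With the double logarithm $\ell$ defined in (1.3), we reach residual $\epsilon$ after

- $O(Q^{1/4}+\ell)$ second-order calls for any monotone operator (Theorem 1);
- $O(Q^{1/5}\ell)$ calls if the skew-symmetric part of the Jacobian is constant (Theorem 2).

Each call is followed by at most one Newton step, which is a linear system in the unconstrained case. Theorem 1 contains the rate of [15] and removes the logarithmic factor from its complexity. Theorem 2 extends the exponent of [9, 11, 16] to a larger class. For unconstrained minimization in function value, it does not improve on [9].

The difficulty is that monotonicity restricts only the symmetric part of the Jacobian. The basic inequality of [15] therefore says nothing directly about the skew-symmetric part. However, the second derivative of a vector field is determined by the first derivative of its symmetrized Jacobian. This identity is familiar from proofs of Korn's inequality [7]. It shows that the regularized operator is self-concordant, in the spirit of [17, Chapter 7].

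Our outer scheme is the proximal-point method [19]. We fix its parameters in advance and bound the total inner work, as in [12]. From [9] we take two ideas: extrapolated starting points, and a doubly exponential reduction of the initial error. Their analysis in [9] rests on function values, so we need different proofs.

**Contents.** Section 2 bounds the Taylor remainder of a monotone operator. Section 3 treats the auxiliary problems, and Section 4 estimates the error of extrapolation. Sections 5 and 6 present the two methods. Section 7 gives the lower bound, and Section 8 concludes.

**Notation and generalities.** We work in $\mathbb R^n$ with the Euclidean norm and consider the problem
$$0\in F(x)+H(x).\tag{1.1}$$
The operator $F:\mathbb R^n\to\mathbb R^n$ is monotone and twice differentiable, with
$$\|D^2F(x)-D^2F(y)\|\le L\|x-y\|,\qquad x,y\in\mathbb R^n.\tag{1.2}$$
One oracle call returns $F(x)$ and the Jacobian $F'(x)$. For $F=\nabla f$ and $H=0$, this is the setting of [15].

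The operator $H$ is maximal monotone and known. For example, it may be a normal cone or a subdifferential. We assume that we can find the zero of the sum of $H$ and any strongly monotone affine operator. All regularized inclusions below have unique solutions, because their operators are maximal and strongly monotone.

We are given $L$, $x_0$ and $R$ such that some solution satisfies $\|x^*-x_0\|\le R$. An *$\epsilon$-solution* is a point $x$ together with a vector $\xi\in F(x)+H(x)$ such that $\|\xi\|\le\epsilon$. Define
$$\|h\|_x=\langle F'(x)h,h\rangle^{1/2},\qquad \beta(x)=\max_{\|h\|\le1}\|h\|_x^2,$$
$$E(x,y)=\langle F(x)-F(y),x-y\rangle,\qquad \rho_x(h)=F(x+h)-F(x)-F'(x)h.$$
By monotonicity, $\|\cdot\|_x$ is a seminorm and $E\ge0$. Increasing $L$ if necessary, we assume $Q=LR^3/\epsilon\ge1$, and we put
$$\ell=\ln\ln\Big(16+Q+\frac{\beta(x_0)}{LR^2}\Big).\tag{1.3}$$

Substituting $x_0+Rx$ for $x$ and dividing the operators by $LR^3$, we may assume
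$$L=R=1,\qquad x_0=0,\qquad \epsilon=1/Q.$$
We use this normalization in Sections 2–6, except in the statements of the theorems and in Corollary 1. The constants $C$ and those in $O(\cdot)$ are absolute. We do not optimize them.

We often use one elementary fact. If $A$ is monotone, $0\in A(z)$, and $0\in A(z')+t(z'-w)$ with $t>0$, then $\langle w-z',z'-z\rangle\ge0$. Hence
$$\|z'-w\|\le\|z-w\|.\tag{1.4}$$

## 2 Taylor remainder of a monotone operator

**Lemma 1.** *For all $x,y,h,a,b\in\mathbb R^n$,*
$$\|h\|_y\le\|h\|_x+\|y-x\|\,\|h\|,\tag{2.1}$$
$$\big|E(x+h,x)^{1/2}-\|h\|_x\big|\le\|h\|^2,\tag{2.2}$$
$$|\langle\rho_x(a),b\rangle|\le\|a\|^2\|b\|_x+\tfrac32\|a\|\,\|a\|_x\|b\|+\tfrac16\|a\|^3\|b\|.\tag{2.3}$$

**Proof.** Put $T(u,h,b)=\langle D^2F(x)[u,h],b\rangle$. This form is symmetric in its first two arguments. As in [15, Lemma 4], for all real $t$,
$$0\le\|h\|_{x+tu}^2\le\|h\|_x^2+tT(u,h,h)+\tfrac12t^2\|u\|^2\|h\|^2.$$
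The discriminant of the right-hand side is nonpositive, so
$$|T(u,h,h)|\le\sqrt2\,\|u\|\,\|h\|\,\|h\|_x.\tag{2.4}$$
Substituting this back with $t=1$ gives (2.1). Inequality (2.2) follows from (2.1) and the identity $E(x+h,x)=\int_0^1\|h\|_{x+th}^2dt$.

Fix $a$ and consider the symmetric form $B(h,b)=\frac12[T(a,h,b)+T(a,b,h)]$. By (2.4), for every $\tau>0$,
$$|B(h,h)|\le\frac{\|a\|}{\sqrt2}\big(\tau\|h\|^2+\tau^{-1}\|h\|_x^2\big).$$
The expression in parentheses is a positive definite quadratic form. Therefore
$$|B(a,b)|\le\frac{\|a\|}{\sqrt2}\big(\tau\|a\|^2+\tau^{-1}\|a\|_x^2\big)^{1/2}\big(\tau\|b\|^2+\tau^{-1}\|b\|_x^2\big)^{1/2}.$$
The infimum over $\tau$ of the product of the two roots is $\|a\|\|b\|_x+\|a\|_x\|b\|$. Now we use the identity
$$T(a,a,b)=2B(a,b)-T(b,a,a).$$
Its last term is bounded by (2.4). Hence
$$|T(a,a,b)|\le\sqrt2\,\|a\|^2\|b\|_x+2\sqrt2\,\|a\|\,\|a\|_x\|b\|.$$
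Since $\|\rho_x(a)-\frac12D^2F(x)[a,a]\|\le\frac16\|a\|^3$, we obtain (2.3). $\square$

## 3 Newton schemes for the auxiliary problem

In this section $H$ is any maximal monotone operator. For $\lambda>0$ and $y\in\mathbb R^n$, let $z$ solve
$$0\in\Phi(z),\qquad \Phi(x)=F(x)+H(x)+\lambda(x-y).\tag{3.1}$$
The *Newton step* [10] from a point $w$ is the solution $w^+$ of
$$0\in F(w)+F'(w)(w^+-w)+H(w^+)+\lambda(w^+-y).$$
It costs one oracle call, and it satisfies $\rho_w(w^+-w)\in\Phi(w^+)$.

Introduce the local norm
$$|h|_{x,\lambda}=\lambda^{-1}\big(\|h\|_x^2+\lambda\|h\|^2\big)^{1/2}.$$
We omit $\lambda$ when it is clear. Since $\|h\|\le\sqrt\lambda\,|h|_x$ and $\|h\|_x\le\lambda|h|_x$, Lemma 1 gives
$$|h|_{x'}\le\big(1+\lambda^{-1/2}\|x'-x\|\big)|h|_x,\tag{3.2}$$
$$|\langle\rho_x(a),b\rangle|\le3\lambda^2|a|_x^2|b|_x\qquad\text{if }|a|_x\le1.\tag{3.3}$$

**Definition 1.** A point $w$ is an *approximate solution* of (3.1) if $|w-z|_z\le\frac1{20}$.

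**Lemma 2.**

1. *If $\delta=|w-z|_z\le\frac1{20}$, then $|w^+-z|_z\le4\delta^2$ and $|w^+-w|_w\le2\delta$.*
2. *If $|w^+-w|_w\le\frac1{10}$, then $w^+$ is an approximate solution.*
3. *If $g\in\Phi(x)$ and $\|g\|\le\sigma\lambda^{3/2}$, then $|u-z|_z\le(1+\sigma)(|u-x|_x+\sigma)$ for every $u$.*

**Proof.** Monotonicity of $H$ at $w^+$ and $z$ gives
$$\lambda^2|w^+-z|_w^2\le\langle\rho_w(z-w),w^+-z\rangle.$$
By (3.2), $|w-z|_w\le(1+\delta)\delta$. Hence (3.3) yields $|w^+-z|_w\le3(1+\delta)^2\delta^2$. Item 1 follows from (3.2) and the triangle inequality.

For the other items, let $g\in\Phi(x)$. By the mean value theorem, there is $v\in[z,x]$ such that $s=|x-z|_v$ satisfies
$$\lambda^2s^2=E(x,z)+\lambda\|x-z\|^2\le\langle g,x-z\rangle.\tag{3.4}$$
In particular, $\|x-z\|\le\sqrt\lambda\,s$, and $|x-z|_z\le(1+s)s$ by (3.2).

For item 2, take $x=w^+$, $g=\rho_w(w^+-w)$ and $\nu=|w^+-w|_w$. Then $\|w-v\|\le\sqrt\lambda(\nu+s)$. Relations (3.2)–(3.4) give $s\le3\nu^2(1+\nu+s)$. Thus $s\le0.035$ and $(1+s)s<\frac1{20}$.

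For item 3, relation (3.4) gives $s\le\sigma$. It remains to apply (3.2) to $u-x$ and use the triangle inequality. $\square$

An approximate solution can be refined quickly. By item 1 and (3.3), after $j$ Newton steps the current point $w$ satisfies
$$\delta=|w-z|_z\le5^{-2^j},\qquad \|\rho_w(w^+-w)\|\le12\lambda\delta^2\sqrt{\beta(w)+\lambda}.\tag{3.5}$$
Note also that $\sqrt{\beta(w)}\le\sqrt{\beta(0)}+\|w\|$, by (2.1).

To reach an approximate solution, we follow a regularization path.

> **Procedure Path$(w,m)$**
>
> **1.** Put $u_0=w$. For $i=1,\dots,m$, put $\lambda_i=\lambda(m/i)^2$ and obtain $u_i$ from $u_{i-1}$ by one Newton step for
> $$0\in\Phi(x)+(\lambda_i-\lambda)(x-w).\tag{3.6}$$
> **2.** Make one Newton step for (3.1) from $u_m$. If $|u_m^+-u_m|_{u_m}\le\frac1{10}$, return $u_m^+$. Otherwise report failure.

Problem (3.6) has the form (3.1) with parameter $\lambda_i$. By item 2 of Lemma 2, any returned point is an approximate solution of (3.1).

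**Lemma 3.** *Path$(w,m)$ succeeds if $m\ge1200\,|w-z|_z$.*

**Proof.** Put $d=|w-z|_{z,\lambda}$, and let $z_i$ solve (3.6). Then $z_m=z$, and (1.4) gives $\|z_i-w\|\le\|z-w\|\le\sqrt\lambda\,d$. We show by induction that
$$|u_{i-1}-z_i|_{z_i,\lambda_i}\le\tfrac1{20}.$$

In the first problem, the point $z$ has a residual of norm at most $\lambda_1\sqrt\lambda\,d=(d/m)\lambda_1^{3/2}$. Also, $|w-z|_{z,\lambda_1}\le d/m$. Item 3 of Lemma 2 proves the claim for $i=1$.

Suppose it holds for some $i<m$. Then $|u_i-z_i|_{z_i,\lambda_i}\le\frac1{100}$. Since $1\le\lambda_i/\lambda_{i+1}\le4$, we get $|u_i-z_i|_{z_i,\lambda_{i+1}}\le\frac1{25}$. In problem $i+1$, the point $z_i$ has a residual of norm at most
$$(\lambda_i-\lambda_{i+1})\sqrt\lambda\,d=\frac{(2i+1)(i+1)}{i^2}\,\frac dm\,\lambda_{i+1}^{3/2}\le\frac{\lambda_{i+1}^{3/2}}{200}.$$
Item 3 completes the induction, because $(1+\frac1{200})(\frac1{25}+\frac1{200})<\frac1{20}$.

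Thus $u_m$ is an approximate solution of (3.1), and it passes the test by item 1. $\square$

**Procedure A** runs Path$(w,m)$ for $m=1,2,4,\dots$ until it succeeds. It finds an approximate solution in
$$O(1+|w-z|_z)\tag{3.7}$$
calls. We also need a variant whose cost depends on the Euclidean distance.

**Lemma 4.** *There is a procedure, called **Procedure B**, which finds an approximate solution of (3.1) from any point $w$ in*
$$O\Big(\big(1+\lambda^{-1}\|w-z\|^2\big)\ln\ln\big(16+\lambda^{-1}\beta(w)\big)\Big)$$
*calls.*

**Proof.** Suppose first that we know $r\ge\max\{\sqrt\lambda,\|w-z\|\}$. We maintain a point $u$ and a number $\alpha\ge1$ such that
$$\|u-z\|\le2r,\qquad \|u-z\|_u\le\alpha r^2.\tag{3.8}$$
Initially $u=w$ and $\alpha=1+\sqrt{\beta(w)}/r$.

Let $u^+$ be the Newton step from $u$ for the inclusion $0\in\Phi(x)+10\alpha r^2(x-w)$, and put $e=u^+-z$. Monotonicity of $H+\lambda(\cdot-y)$ gives
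$$\|e\|_u^2+10\alpha r^2\|e\|^2\le\langle\rho_u(z-u),e\rangle+10\alpha r^2\langle w-z,e\rangle.$$
Put $X=\|e\|_u/r^2$ and $Y=\|e\|/r$. By (2.3) and (3.8),
$$X^2+10\alpha Y^2\le4X+15\alpha Y\le\tfrac12X^2+8+15\alpha Y.$$
It follows that $Y\le2$ and $X\le6\sqrt\alpha$. By (2.1), $\|e\|_{u^+}\le(6\sqrt\alpha+8)r^2$. Hence (3.8) holds for $u^+$ with $\alpha^+=14\sqrt\alpha$.

Since $\alpha^+/196=(\alpha/196)^{1/2}$, we reach $\alpha\le400$ in $O(\ln\ln(16+\beta(w)/\lambda))$ steps. At that moment $\|u-z\|_z\le404r^2$, and so $|u-z|_z\le406r^2/\lambda$. By Lemma 3, Path$(u,\lceil5\cdot10^5r^2/\lambda\rceil)$ succeeds.

Procedure B performs this process for $r=\sqrt\lambda,2\sqrt\lambda,4\sqrt\lambda,\dots$, restarting from $w$ each time, until Path succeeds. Summing the costs proves the bound. $\square$

## 4 Error of extrapolation

To use (3.7), we need a starting point that is close to the solution in the local norm. Euclidean closeness is not enough, since the Jacobian can be large. The next lemma transfers local bounds along an almost straight trajectory. Its estimate does not depend on the length of the steps.

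**Lemma 5.** *Let points $z_0,\dots,z_4$, vectors $e_1,e_2$ and numbers $\eta,\omega\ge0$ satisfy*
$$\|z_{i+1}-2z_i+z_{i-1}\|\le\eta\quad(i=1,2,3),\qquad E(z_i,z_j)\le\omega^2\quad(0\le i,j\le4),$$
$$\|e_i\|\le\eta,\qquad \|e_i\|_{z_i}\le\omega\quad(i=1,2).$$
*Then the point $w=2(z_2+e_2)-(z_1+e_1)$ satisfies*
$$\|w-z_3\|\le4\eta,\qquad \|w-z_3\|_{z_3}\le C(\omega+\eta^2).$$

**Proof.** The first bound is immediate. For the second, put
$$c_t=(1-t)z_0+tz_4,\qquad F_t=(1-t)F(z_0)+tF(z_4),$$
$$q_t(x)=\langle F(x)-F_t,x-c_t\rangle,\qquad V(x)=E(x,z_0)+E(x,z_4)+\omega^2.$$
Direct expansion gives the identity behind the transportation formula of [3]:
$$q_t(x)=(1-t)E(x,z_0)+tE(x,z_4)-t(1-t)E(z_0,z_4).$$
Consequently,
$$0\le\tfrac18V(x)\le q_t(x)+\omega^2\le V(x),\qquad t\in[\tfrac18,\tfrac78].\tag{4.1}$$

We first compare $V$ with the seminorm at $c_t$, for such $t$. By (4.1),
$$E(c_t+h,c_t+\tfrac12h)=\tfrac12q_t(c_t+h)-q_t(c_t+\tfrac12h)\le V(c_t+h).$$
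Using (2.2) and (2.1), we obtain
$$\|h\|_{c_t}\le2V(c_t+h)^{1/2}+\|h\|^2.\tag{4.2}$$
Conversely, $q_t(c_t+h)+q_t(c_t-h)=E(c_t+h,c_t)+E(c_t-h,c_t)$, and $q_t\ge-\omega^2$. So (4.1) and (2.2) give
$$V(c_t+h)^{1/2}\le4\big(\|h\|_{c_t}+\|h\|^2+\omega\big).\tag{4.3}$$

Next we move along the chord. For $\tau\in[\frac18,\frac78]$ and $\theta\in[0,1]$, monotonicity gives $q_\tau(c_\tau+\theta(x-c_\tau))\le\theta q_\tau(x)$. By (4.1),
$$V(c_\tau+\theta(x-c_\tau))\le8V(x).\tag{4.4}$$
Take $t\in\{\frac14,\frac12,\frac34\}$, $\tau=\frac78$ and $\theta=(\tau-\frac34)/(\tau-t)\in[\frac15,1]$. For $x=c_t+h$, the point on the left of (4.4) is $c_{3/4}+\theta h$. Applying (4.2) there, and then (4.3), we get
$$\|h\|_{c_{3/4}}\le C\big(V(c_t+h)^{1/2}+\|h\|^2\big)\le C'\big(\|h\|_{c_t}+\|h\|^2+\omega\big).\tag{4.5}$$

Put $h_i=z_i-c_{i/4}$. The bounds on the second differences imply $\|h_i\|\le2\eta$, and
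$$w-z_3=2h_2-h_1-h_3+2e_2-e_1.$$
We have $V(z_i)\le3\omega^2$. By (2.1), we also have $\|e_i\|_{c_{i/4}}\le\omega+2\eta^2$. Thus (4.5) bounds all five terms by $O(\omega+\eta^2)$ in the seminorm at $c_{3/4}$. Passing to the seminorm at $z_3$ adds at most $8\eta^2$. $\square$

## 5 Superfast method for monotone inclusions

For $\mu>0$, put $H_\mu(x)=H(x)+\mu x$ and $A_\mu=F+H_\mu$. Let $x_\mu$ be the zero of $A_\mu$. By (1.4), $\|x_\mu\|\le1$.

Stage $j$ of the method uses the parameters
$$N=2^j,\qquad \mu=10^{-3}N^{-4},\qquad \lambda=N\mu,\qquad K=10^4N.$$
Let $J\ge1$ be the first index for which $\mu\le\epsilon/6$.

> **Superfast Proximal Newton Method**
>
> **Stage $0$.** Starting from $0$, apply Procedure B to $0\in F(x)+H(x)+10^{-3}x$.
>
> **Stage $j=1,\dots,J$.** Let $u_0$ be the output of the previous stage. For $k=0,\dots,K-1$:
>
> 1. Put $w_k=u_k$ if $k\le1$, and $w_k=2u_k-u_{k-1}$ otherwise.
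> 2. Starting from $w_k$, use Procedure A to find an approximate solution $u_{k+1}$ of
> $$0\in F(x)+H_\mu(x)+\lambda(x-u_k).\tag{5.1}$$
>
> The output of the stage is $u_K$.
>
> **Termination.** Continue the Newton steps for the last problem (5.1) until an $\epsilon$-solution is obtained.

We show that the output $u$ of each stage has the following property: there exist $z$ and $g$ with
$$g\in A_\mu(z),\qquad \|g\|\le\mu,\qquad |u-z|_{z,\lambda}\le\tfrac1{20}.\tag{5.2}$$
By strong monotonicity, (5.2) implies $\|z-x_\mu\|\le1$, and hence $\|z\|\le2$. Stage 0 ensures (5.2) with $z=x_\mu$ and $g=0$. By Lemma 4, it costs $O(\ell)$ calls.

**Lemma 6.** *Each stage $j\ge1$ ensures (5.2) and uses $O(N)$ calls.*

**Proof.** The previous stage had parameters $16\mu$ and $8\lambda$. Let $(z_0,g)$ be its pair from (5.2), and put $a_0=(g-15\mu z_0)/\lambda$. Then $\lambda a_0\in A_\mu(z_0)$ and $\|a_0\|\le46/N$.

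For $k=0,\dots,K$, let $z_{k+1}$ be the exact solution of (5.1). The last of these points is needed only in the proof. Put
$$a_{k+1}=u_k-z_{k+1},\qquad e_k=u_k-z_k.$$
Then
$$\lambda a_k\in A_\mu(z_k),\qquad z_{k+1}-z_k=e_k-a_{k+1},\qquad \|e_k\|^2\le\frac\lambda{50},\qquad |e_k|_{z_k,\lambda}\le1.\tag{5.3}$$

*Decrease of the residual.* Strong monotonicity gives
$$\langle a_{k+1}-a_k,e_k-a_{k+1}\rangle\ge N^{-1}\|z_{k+1}-z_k\|^2.$$
Expanding and using Young's inequality, we obtain
$$\|a_{k+1}\|^2+\tfrac12\|a_{k+1}-a_k\|^2+\tfrac2N\|z_{k+1}-z_k\|^2\le\|a_k\|^2+2\|e_k\|^2.\tag{5.4}$$
Note that $2\sum_{k<K}\|e_k\|^2\le0.4N^{-2}$. Summing (5.4) and using (5.3), we get
$$\sum_{k<K}\|a_{k+1}\|^2\le2\sum_{k<K}\|z_{k+1}-z_k\|^2+0.4N^{-2}\le\frac{2118}{N}.$$
Hence $\|a_k\|^2\le0.22N^{-2}$ for some $k\in\{1,\dots,K\}$. Applying (5.4) from that index on gives $\|a_K\|^2\le0.62N^{-2}$. So (5.2) holds with $z=z_K$ and $g=\lambda a_K$.

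*Cost of the first two steps.* By (5.4), $\|a_k\|=O(1/N)$. In problem (5.1), the point $z_k$ has the residual $\lambda(a_k-e_k)$, whose norm is $O(\sqrt N\lambda^{3/2})$. Item 3 of Lemma 2 gives $|u_k-z_{k+1}|_{z_{k+1}}=O(N)$. By (3.7), the steps $k=0,1$ cost $O(N)$ calls.

*Cost of the other steps.* Define
$$b_k=\|a_k\|^2-\|a_{k+1}\|^2+2\|e_k\|^2+\lambda.$$
By (5.4) and telescoping,
$$b_k\ge\tfrac12\|a_{k+1}-a_k\|^2+\lambda,\qquad \sum_{k=0}^Kb_k=O(N^{-2})=O(N\lambda).\tag{5.5}$$

Fix $k$ with $2\le k<K$, and put $s_k=b_{k-2}+b_{k-1}+b_k+b_{k+1}$. For $|i-k|\le1$,
$$\|z_{i+1}-2z_i+z_{i-1}\|=\|e_i-e_{i-1}-(a_{i+1}-a_i)\|=O(\sqrt{s_k}).$$
For $k-2\le i<l\le k+2$, relations (5.3) and (5.5) give
$$\big\|z_l-z_i+\tfrac{l-i}2(a_i+a_l)\big\|=O(\sqrt{s_k}),\qquad \|a_l-a_i\|=O(\sqrt{s_k}).$$
Moreover, $\|a_i\|^2-\|a_l\|^2\le s_k$. Since $H_\mu$ is monotone,
$$E(z_i,z_l)\le\lambda\langle a_l-a_i,z_l-z_i\rangle\le\tfrac{l-i}2\lambda\big(\|a_i\|^2-\|a_l\|^2\big)+C\lambda s_k\le C'\lambda s_k.$$

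Thus Lemma 5 applies to $z_{k-2},\dots,z_{k+2}$ and $e_{k-1},e_k$, with $\eta=O(\sqrt{s_k})$ and $\omega=O(\sqrt{\lambda s_k})$. As $s_k\ge\lambda$, it yields
$$|w_k-z_{k+1}|_{z_{k+1}}=O(s_k/\lambda).$$
By (3.7), step $k$ costs $O(s_k/\lambda)$ calls. By (5.5), these costs sum to $O(N)$. $\square$

**Theorem 1.** *Let $F$ be monotone and satisfy (1.2), and let $H$ be maximal monotone. The method above finds an $\epsilon$-solution $x$ of (1.1), with $\|x-x_0\|\le3R$, after*
$$O\left(\Big(\frac{LR^3}{\epsilon}\Big)^{1/4}+\ell\right)$$
*evaluations of $F$ and $F'$.*

**Proof.** By Lemma 6, all stages together cost $O(\ell+2^J)=O(\ell+Q^{1/4})$ calls.

Let $y$ be the center of the last problem (5.1), and let $z$ be its solution. By (5.2), the vector $\bar\xi=\lambda(y-z)-\mu z$ has norm at most $3\mu\le\epsilon/2$. Each further Newton step provides the computable vector
$$\xi=\rho_w(w^+-w)+\lambda(y-w^+)-\mu w^+\in F(w^+)+H(w^+).$$
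By (3.5), after $i$ such steps the next one satisfies
$$\|\xi-\bar\xi\|\le C\big(1+\sqrt{\beta(0)}\big)5^{-2^i}.$$
This is at most $\epsilon/2$ for some $i=O(\ell)$. All these points lie within distance one of $z$, so their norms are at most three. $\square$

**Corollary 1.** *Theorem 1 has the following consequences.*

1. *Let $f$ be convex with $L$-Lipschitz third derivative, and let $\psi$ be proper, closed and convex. For $F=\nabla f$ and $H=\partial\psi$, the output satisfies $(f+\psi)(x)-\min(f+\psi)\le4R\epsilon$.*
2. *Let $\mathcal L(u,v)$ be convex-concave on the whole space, with $L$-Lipschitz third derivative. On a product of compact convex sets of total diameter $D$, a duality gap $\epsilon_f\le LD^4$ is reached in $O((LD^4/\epsilon_f)^{1/4}+\ell)$ gradient and Hessian evaluations. Here $\ell$ corresponds to $R=D$ and $\epsilon=\epsilon_f/D$.*

**Proof.** In the first case, $\xi$ is a subgradient and $\|x-x^*\|\le4R$. In the second case, take $F=(\nabla_u\mathcal L,-\nabla_v\mathcal L)$, let $H$ be the normal cone, and choose a feasible $x_0$. For the output $(u,v)$ and any feasible $(u',v')$,
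$$\mathcal L(u,v')-\mathcal L(u',v)\le\langle\xi,(u,v)-(u',v')\rangle\le D\epsilon.\qquad\square$$

Item 1 with $\psi=0$ gives the complexity bound (4.36) of [15], with its logarithmic factor replaced by an additive double logarithm.

## 6 Operators with constant skew-symmetric part

Suppose that $W=\frac12(F'(x)-F'(x)^T)$ does not depend on $x$. Then $F(x)=\nabla f(x)+Wx$ with $f$ convex, and one call reveals $W$. We move the term $Wx$ into $H$. This changes neither $L$, nor $\beta$, nor the type of the Newton steps. So we assume $F=\nabla f$, while $H$ remains an arbitrary maximal monotone operator.

We use a contracting proximal step [8]. As in [6], the gradient is taken at an averaged point and the monotone term at the auxiliary point. Given $(x,v)$ and an integer $N\ge1$, define $(x^+,v^+)$ by
$$0\in\nabla f(x^+)+H_\mu(v^+)+N\mu(v^+-v),\qquad v^+=x^++N(x^+-x).\tag{6.1}$$
In the variable $x^+$, this is a problem (3.1) with the maximal monotone term $H_\mu((N+1)\,\cdot\,-Nx)$ and with
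$$\lambda=N(N+1)\mu,\qquad y=\frac{Nx+v}{N+1},\qquad x^+-y=\frac{v^+-v}{N+1}.\tag{6.2}$$
For the analysis, put
$$\varphi(x)=f(x)-f(x_\mu)-\langle\nabla f(x_\mu),x-x_\mu\rangle,$$
$$\Psi(x,v)=\varphi(x)+\tfrac\mu2\|x-x_\mu\|^2+\tfrac\mu2\|v-x_\mu\|^2.$$

**Lemma 7.** *Let $\epsilon/4\le\mu\le1$ and $\mu/4\le r^2\le1$. From a pair with $\Psi\le4\mu r^2$, we can compute a pair with $\Psi\le\mu r^2$ in $O((r^2/\mu)^{1/5}\ell)$ calls.*

**Proof.** Since $-\nabla f(x_\mu)\in H_\mu(x_\mu)$, strong monotonicity and (6.1) give
$$\langle\nabla\varphi(x^+),v^+-x_\mu\rangle+\mu\|v^+-x_\mu\|^2+N\mu\langle v^+-v,v^+-x_\mu\rangle\le0.$$
By convexity, the first term is at least $(N+1)\varphi(x^+)-N\varphi(x)$. Also,
$$(N+1)\|x^+-x_\mu\|^2\le N\|x-x_\mu\|^2+\|v^+-x_\mu\|^2.$$
Combining these inequalities, we obtain
$$(N+1)\Psi(x^+,v^+)+\tfrac12N\mu\|v^+-v\|^2\le N\Psi(x,v).\tag{6.3}$$

Take $N=\lceil(r^2/\mu)^{1/5}\rceil$ and perform $3(N+1)$ steps. In each step, compute $x^+$ approximately by Procedure B started at $y$, followed by $O(\ell)$ Newton steps. Recover $v^+$ from the second formula in (6.1).

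As long as $\Psi(x,v)\le4\mu r^2$, the points $x,v,y,x^+,v^+$ have norms at most four. On pairs of points of norm at most five, $\Psi$ is Lipschitz with constant $O(1+\beta(0))$. The numbers $N$, $\lambda$, $1/\mu$ and $1/r$ are polynomially bounded in $Q$. By (3.5), the $O(\ell)$ refinement steps therefore make the error in $\Psi$ at most $\mu r^2/(2N+2)$.

Let $\Psi_k$ be the value at the $k$th computed pair $(x_k,v_k)$, and let $v_k^+$ be the exact update of $v_k$. Then (6.3) gives
$$\Psi_{k+1}\le\frac N{N+1}\Psi_k-\frac\mu4\|v_k^+-v_k\|^2+\frac{\mu r^2}{2(N+1)}.$$
By induction, the bound $\Psi_k\le4\mu r^2$ is preserved. The final value is at most $(4e^{-3}+\frac12)\mu r^2\le\mu r^2$. Summation gives $\sum_k\|v_k^+-v_k\|^2\le22r^2$.

By Lemma 4 and (6.2), the total cost is
$$O\Big(\ell\Big(N+\frac{r^2}{\mu N^4}\Big)\Big)=O(N\ell).\qquad\square$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that the skew-symmetric part of $F'$ is constant. Then an $\epsilon$-solution $x$ with $\|x-x_0\|\le3R$ can be found in*
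$$O\left(\Big(\frac{LR^3}{\epsilon}\Big)^{1/5}\ell\right)$$
*evaluations of $F$ and $F'$.*

**Proof.** We approximate $x_\mu$ for $\mu=1,\frac12,\frac14,\dots$, stopping at the first $\mu\le\epsilon/2$. Note that $x_\mu$ solves (3.1) with $\lambda=\mu$ and $y=0$. For $\mu=1$, Procedure B started at $0$ finds an approximate solution in $O(\ell)$ calls.

Consider the passage from $2\mu$ to $\mu$, and put $d=\|x_{2\mu}-x_\mu\|$. Since $-\mu x_{2\mu}\in A_\mu(x_{2\mu})$,
$$E(x_{2\mu},x_\mu)+\mu d^2\le\mu d.$$
Hence $d\le1$. As $\varphi(x_{2\mu})\le E(x_{2\mu},x_\mu)$, we get $\Psi(x_{2\mu},x_{2\mu})\le\mu$. After $O(\ell)$ refinement steps, our approximation $x$ of $x_{2\mu}$ satisfies $\Psi(x,x)\le4\mu$.

Apply Lemma 7 for $r=1,\frac12,\dots$, ending with the first $r$ such that $r^2\le\mu$. This costs $O(\mu^{-1/5}\ell)$ calls and gives $\|x-x_\mu\|^2\le2\mu$. Procedure B now finds an approximate solution for the value $\mu$ in $O(\ell)$ calls.

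The sum of these costs over $\mu$ is $O(Q^{1/5}\ell)$. Finally, $-\mu x_\mu\in F(x_\mu)+H(x_\mu)$ has norm at most $\epsilon/2$. We finish with $O(\ell)$ Newton steps, as in Theorem 1. $\square$

In particular, Theorem 2 covers composite minimization, linear equality constraints, and saddle functions $f(u)+\langle Au,v\rangle-g(v)$. Apart from the distance $R$, the bound does not depend on $A$. The exponent $1/5$ is optimal already for minimization [1, 9].

## 7 Lower complexity bound

We now check that the exponent in Theorem 1 cannot be improved. The example combines a shift operator, as in [18], with the resisting oracle of [1]. For lower bounds on the smaller class of saddle-point problems, see [13]. We include the short proof for completeness and claim no novelty for its exponent.

**Theorem 3.** *Let $n\ge2k+2$ and $H=0$. Consider a deterministic method making $k$ calls to an oracle that returns the derivatives of $F$ of all orders. There is a smooth monotone $F$ satisfying (1.2), with a zero within distance $R$ of $x_0$ and with $\beta(x_0)\le LR^2$, for which the output $x$ satisfies*
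$$\|F(x)\|\ge\frac{cLR^3}{(k+1)^4}.$$
*Here $c>0$ is an absolute constant.*

**Proof.** Fix a smooth probability density $\pi$ supported in $[\frac12,1]$, and put $\chi(t)=\int(t-\tau)_+\pi(\tau)\,d\tau$. Then $\chi$ vanishes on $(-\infty,\frac12]$, and
$$0\le\chi'\le1,\qquad \chi(t)\ge t-1,\qquad |\chi'''|\le C_0$$
for some $C_0\ge1$. For $m=k+1$ and orthonormal vectors $v_1,\dots,v_m$, define
$$G(x)=x-2m\,v_1-\sum_{i=2}^m\chi(\langle v_{i-1},x\rangle)v_i.$$

This operator is the identity minus a nonexpansive map, so it is monotone. Its second derivative is $C_0$-Lipschitz. Its zero lies in the span of the $v_i$ and has coordinates $t_1=2m$ and $t_i=\chi(t_{i-1})\in[0,2m]$. Hence the norm of the zero is at most $2m^{3/2}$.

If $\langle v_m,x\rangle=0$, then
$$\sum_{i=1}^m\langle G(x),v_i\rangle=-2m+\sum_{i<m}\big[\langle v_i,x\rangle-\chi(\langle v_i,x\rangle)\big]\le-m,$$
and therefore $\|G(x)\|\ge\sqrt m$.

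Treat the output as query number $m$. When query $j$ is made, choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the first $j$ queries. In a neighborhood of query $j$, all terms with $i>j$ vanish. The answer thus depends only on vectors already chosen and agrees with the final operator. The output is orthogonal to $v_m$.

It remains to run this construction in the variable $(x-x_0)/s$, where $s=R/(2m^{3/2})$, and to set
$$F(x)=\frac{Ls^3}{C_0}\,G\Big(\frac{x-x_0}s\Big).$$
Then $\beta(x_0)=Ls^2/C_0\le LR^2$, and the residual of the output is at least $LR^3/(8C_0m^4)$. $\square$

## 8 Conclusion

The superfast effect of [15] is a consequence of monotonicity alone. On the class (1.2) with $\beta(x_0)\le LR^2$, Theorems 1 and 3 show that the dimension-free deterministic complexity is
$$\Theta\big((LR^3/\epsilon)^{1/4}\big).$$
Values and Jacobians attain this bound, and higher derivatives cannot improve it. A larger $\beta(x_0)$ adds only a double logarithm. For a second-order oracle, such a term is necessary already in minimization [9].

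Two questions remain open here. The first is whether the factor $\ell$ in Theorem 2 can be made additive. The second is how the complexity passes from $Q^{1/5}$ to $Q^{1/4}$ as the skew-symmetric part of the Jacobian is allowed to vary.
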